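\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathsf{F}}

\title{Provable Acceleration by Guidance in Diffusion Models:\\
The Right Class in $d^{1/3}$ DDPM Steps Instead of $d^{1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional diffusion sampling is exact in continuous time, yet in practice it is almost always run with guidance.
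We prove that guidance has a computational benefit even when the scores are exact: it lowers, by a power of the dimension $d$, the number of DDPM steps needed to respect the class label.
For general data with smooth scores and a class of constant prior probability, $\widetilde O(d^{1/3})$ steps of the standard guided sampler give a sample whose classifier probability is at least the prior, up to $o(1)$, with probability tending to one.
If the classifier has no plateau at intermediate values, its probability tends to one.
Without guidance, the classifier probability can tend to zero on such data with any $o(d^{1/2})$ steps.
The exponent $1/3$ in the general guarantee is optimal over all guidance scales.
More precisely, with $N\ll d^{1/2}$ steps, the scales $w$ that work for all smooth data form the window $d/N^2\ll w\ll N$, and both ends are sharp up to logarithmic factors.
\end{abstract}

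\section{Introduction}

A diffusion model generates data by discretizing a reverse-time process driven by score functions \citep{ho2020,song2021}.
The cost of the standard discretization, DDPM, is now well understood.
For smooth scores in dimension $d$, about $d^{1/2}$ steps are sufficient and necessary for a small KL divergence from the target \citep{jiao2025optimal}.

To sample from a class $c$, one uses the conditional score and adds $w$ times the gradient of the log classifier probability \citep{dhariwal2021,ho2021}.
This term is called guidance.
It changes the law of a process that would otherwise be exact in continuous time, and yet it makes the samples match their labels much more reliably.

\subsection{Motivation}

\citet{li2025} gave an explanation for general data.
They proved that in continuous time, guidance decreases the expected reciprocal of the classifier probability.
To reach the actual algorithm, they showed that it approximates the guided continuous process after $\widetilde O((1+w^2)L^2d)$ steps, where $L$ is a Lipschitz constant of the scores.

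In this account guidance only raises the cost of sampling.
The account also applies only when the discretization error is negligible, whereas practical samplers take a few dozen steps in dimension $10^4$ or more.
With so few steps, discretization alone can carry a sample into the wrong class.
We therefore ask what guidance achieves \emph{before} the sampler has converged.
Can it deliver the right class in fewer steps than unguided sampling?

\subsection{Our Contributions}

The answer is yes, by a polynomial factor, and we determine that factor.
We use the sampler and the step sizes of \citet{li2025} without modification.
In this summary, the scores are exact, the smoothness constant and the class prior are fixed, and logarithmic factors are ignored.

\begin{itemize}
\item \emph{Upper bound.}
With $N$ steps and $1\le w\lesssim N$, the expected log classifier probability is at least the log prior, plus a nonnegative gain, minus $O(d/(wN^2)+1/N)$ (Theorem~\ref{thm:main}).
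This is the Inception-type metric that \citet{li2025} proposed for future study.
When also $w\to\infty$ and $d/N^2\ll w\ll N$, the classifier probability is stochastically nondecreasing along the iterations, up to a vanishing error.

\item \emph{Separation.}
About $d^{1/3}$ guided steps drive the classifier probability to one, provided that the classifier has no plateau (Corollary~\ref{cor:main}).
There are data of this kind on which $o(d^{1/2})$ unguided steps drive it to zero (Theorem~\ref{thm:lower}).

\item \emph{Optimality.}
If $1+w\ll d/N^2$ or $w\gg N$, there are two Gaussian classes on which the classifier probability tends to zero.
In particular, no guidance scale works for all smooth data when $N=o(d^{1/3})$ (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Comparison with prior works.}
\citet{wu2024}, \citet{chidambaram2024} and \citet{bradley2024} study guidance on particular mixture models.
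For general data, \citet{li2025} and \citet{jiao2025unified} prove continuous-time guarantees and transfer them by approximation.
\citet{azangulov2025} analyze the log classifier probability by It\^o calculus in continuous time, and our identity \eqref{eq:dl} is the same kind of computation.
The view that guidance counteracts errors has been put forward for \emph{network} errors \citep{karras2024,backour2026}, which guidance can also aggravate \citep{luo2026}.
Our subject is time discretization and its dependence on the dimension.
To our knowledge, no earlier result shows that guidance improves this dependence.
Samplers with a different update rule can be faster in total variation \citep{li2024improved,gatmiry2026,chen2026}.
We keep the standard update and measure the classifier probability, in a regime where the output can remain far from the target in total variation.

\paragraph{Organization.}
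Section~\ref{sec:background} sets up the sampler.
Section~\ref{sec:main} states the results and derives the upper bound from one key lemma, which is proved in Section~\ref{sec:analysis}.
Section~\ref{sec:discussion} discusses limitations.
The lower bounds are proved in Appendix~\ref{app:lower}.

\section{Background}
\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_{\mathsf{op}}$ and $|\cdot|_\F$ for the operator and Frobenius norms.
For a random vector $U$, we set $\|U\|:=(\E|U|^2)^{1/2}$.
The symbols $C$ and $\lesssim$ refer to universal constants, except in asymptotic statements where some parameters are declared fixed.

\subsection{Diffusion models}

Let $X_0\in\mathbb R^d$ be a labeled data point, and fix a class $c$ with prior probability $\pi>0$.
For $0<t<1$, let $p_t$ be the density of
\[
X_{1-t}:=\sqrt t\,X_0+\sqrt{1-t}\,Z,\qquad Z\sim\cN(0,I_d),
\]
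and let $p_t^c$ be its density given the class $c$.
The classifier probability at this noise level is
\[
h_t(y):=p_{c\,|\,X_{1-t}}(c\,|\,y)=\pi\,p_t^c(y)/p_t(y).
\]

\begin{assumption}\label{ass:smooth}
Both $\E|X_0|^2$ and $\E[|X_0|^2\,|\,c]$ are at most $\mu_2<\infty$.
There is $L\ge1$ such that, for all $0<t<1$ and all $y$,
\[
\nabla^2\log p_t(y)\preceq\frac{L-1}{1-t}I_d,\qquad
\nabla^2\log p_t^c(y)\preceq\frac{L-1}{1-t}I_d .
\]
\end{assumption}

The Hessian bounds hold if both scores are $(L-1)$-Lipschitz, which is the type of condition used by \citet{li2025}.
They hold with $L=1$ if the two laws are log-concave, as for a convex class in log-concave data.
No log-concavity or isoperimetry is required in general.

\subsection{Guidance}

We number the iterates in the order in which they are generated.
The time grid is
\begin{equation}\label{eq:grid}
t_{k+1}=t_k+\Delta_k,\qquad \Delta_k:=\eta\,t_k(1-t_k),\qquad 0\le k<N .
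\end{equation}
This is the schedule of \citet{li2025}, who take $t_0=N^{-c_0}$ and $\eta=c_1\log N/N$.
With $\beta_k:=1-t_k/t_{k+1}$, the DDPM sampler with classifier-free guidance is
\begin{equation}\label{eq:sampler}
Y_{k+1}=\frac{1}{\sqrt{1-\beta_k}}\Big(Y_k+\beta_k\big[(1+w)s_k(Y_k\,|\,c)-w\,s_k(Y_k)\big]\Big)+\sqrt{\beta_k}\,Z_k ,
\end{equation}
where $Y_0,Z_0,Z_1,\dots$ are independent standard Gaussian vectors.
Our main interest is in exact scores, $s_k(\cdot\,|\,c)=\nabla\log p^c_{t_k}$ and $s_k=\nabla\log p_{t_k}$.
Since it costs nothing in the proof, we allow an error, measured along the sampler:
\[
e_k:=\frac{(1+w)\big(s_k(Y_k\,|\,c)-\nabla\log p^c_{t_k}(Y_k)\big)-w\big(s_k(Y_k)-\nabla\log p_{t_k}(Y_k)\big)}{\sqrt{t_k}},
\qquad
\varepsilon^2:=\sum_{k<N}\Delta_k\|e_k\|^2 .
\]
We assume $\varepsilon<\infty$.
The quantity of interest is the true classifier probability of the $k$-th iterate,
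\[
P_k:=h_{t_k}(Y_k).
\]

\subsection{Continuous time interpolation}

Let $\gamma$ be the standard Gaussian density, and define
\[
\varphi_t(x):=\log\frac{p_t}{\gamma}\Big(\frac{x}{\sqrt t}\Big),\qquad m_t:=\nabla\varphi_t,\qquad \Sigma_t:=\nabla^2\varphi_t .
\]
Define $\varphi^c_t,m^c_t,\Sigma^c_t$ in the same way from $p^c_t$.
Completing the square gives
\[
e^{\varphi_t(x)}=(1-t)^{-d/2}\,\E\exp\Big(\frac{|X_0|^2}{2}-\frac{|x-X_0|^2}{2(1-t)}\Big),
\]
which is a mixture of backward heat kernels. Hence
\begin{equation}\label{eq:heat}
e^{\varphi_t(x)}=\E\, e^{\varphi_{t+s}(x+\sqrt sZ)},\qquad
\partial_t\varphi_t+\tfrac12\Tr\,\Sigma_t+\tfrac12|m_t|^2=0 .
\end{equation}
Thus $m_t$ is the F\"ollmer drift of the data, that is, the drift of the reverse SDE after rescaling space by $\sqrt t$.
We have $\Sigma_t(x)=(I_d+\nabla^2\log p_t(x/\sqrt t))/t$, and Gaussian smoothing always gives $\nabla^2\log p_t\succeq-I_d/(1-t)$.
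Assumption~\ref{ass:smooth} therefore implies
\begin{equation}\label{eq:hess}
|\Sigma_t(x)|_{\mathsf{op}}\le\Lambda(t):=\frac{L}{t(1-t)} .
\end{equation}
The same statements hold with the superscript $c$.
Put $\Lambda_k:=\Lambda(t_k)$ and $\rho:=\eta L$.
For $\eta\le1/2$,
\begin{equation}\label{eq:gridfacts}
\Delta_k\Lambda_k=\rho,\qquad \Lambda(t)\le2\Lambda_k\ \text{ on }[t_k,t_{k+1}],\qquad |\Delta_{k+1}-\Delta_k|\le\eta\Delta_k .
\end{equation}

The rescaled iterates $x_k:=\sqrt{t_k}\,Y_k$ form exactly an Euler scheme.
They are the grid values of
\begin{equation}\label{eq:euler}
x(t):=x_k+(t-t_k)v_k+B_t-B_{t_k},\qquad t_k\le t\le t_{k+1},
\end{equation}
where $B$ is a Brownian motion and
\[
v_k:=m^c_k+u_k,\qquad u_k:=wg_k+e_k,\qquad g:=m^c-m .
\]
Here and below, $m(t)$ stands for $m_t(x(t))$ and $m_k$ for $m(t_k)$, and likewise for the other fields.
We write $\E_k$ for expectation given the past up to time $t_k$.

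Let $\ell(t):=\log h_t(x(t)/\sqrt t)=\log\pi+(\varphi^c_t-\varphi_t)(x(t))$, so that $\ell(t_k)=\log P_k$.
By It\^o's formula and \eqref{eq:heat}, on the $k$-th step,
\begin{align}
\mathrm d m&=\Sigma\big((v_k-m)\dd t+\mathrm dB\big),\qquad
\mathrm d m^c=\Sigma^c\big((v_k-m^c)\dd t+\mathrm dB\big),\label{eq:dm}\\
\mathrm d\ell&=\big(\langle g,v_k-m^c\rangle+\tfrac12|g|^2\big)\dd t+\langle g,\mathrm dB\rangle .\label{eq:dl}
\end{align}
The fields $m_t,m^c_t$ grow at most linearly and $x(t)$ is square integrable.
Hence all stochastic integrals below are martingales.

\section{Main results}
\label{sec:main}

The upper bound involves four quantities:
\begin{gather*}
\cE:=\frac{dN\eta^3L^3+\varepsilon^2}{w},\qquad
\kappa:=t_0(d+\mu_2),\qquad
R:=\log\frac1\pi+\cE+\kappa,\\
S^2:=\sum_{k<N}\Delta_k\|g_k\|^2=\sum_{k<N}\frac{\Delta_k}{t_k}\,\E\big|\nabla\log h_{t_k}(Y_k)\big|^2 .
\end{gather*}
The important one is $\cE$.
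For $\eta\asymp\log N/N$ and exact scores, it is of order $dL^3\log^3N/(wN^2)$, with the guidance scale in the \emph{denominator}.
The initialization error $\kappa$ is negligible when $t_0$ is polynomially small.

\begin{theorem}\label{thm:main}
There is a universal constant $c_\star>0$ with the following property.
Suppose that Assumption~\ref{ass:smooth} holds, $t_0\le1/2$, $N\eta\ge1$ and $1\le w\le c_\star/(\eta L)$.
Then the sampler \eqref{eq:sampler} satisfies the following.
\begin{enumerate}
\item[(a)] The expected log classifier probability obeys
\[
\E\log P_N\ge\log\pi+\frac w2S^2-C\Big(\cE+\kappa+\eta L\log\frac1\pi\Big).
\]
\item[(b)] For all $0\le i\le j\le N$, $a>0$ and $0<\theta\le1$,
\[
\Prob\big(P_j\le e^{-\theta}a\big)\le\Prob(P_i<a)+C\delta_\theta
\qquad\text{and}\qquad
\Prob\big(P_j\le e^{-\theta}\pi\big)\le C\delta_\theta,
\]
where
\[
\delta_\theta:=\frac{\sqrt{R\cE}+w\eta LR+\sqrt\kappa}{\theta}+\frac{R}{w\theta^2}.
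\]
\item[(c)] We have $S^2\lesssim R/w$ and $\KL\big(\mathrm{law}(Y_N)\,\|\,p^c_{t_N}\big)\lesssim wR$.
\end{enumerate}
\end{theorem}

For two equally likely classes, part (b) bounds the probability that the sample lies on the wrong side of the Bayes boundary by a fixed margin.
The level $\pi$ cannot be raised without a further assumption, since the label may be independent of the data.
It is enough to exclude plateaus of the classifier at moderate noise levels.
We say that a sequence of problems with $d\to\infty$ has \emph{no plateau} if for every $\theta>0$ there is $D>0$ such that, for all large $d$,
\begin{equation}\label{eq:plateau}
|\nabla h_t(y)|\ge D\qquad\text{whenever }\tfrac14\le t\le\tfrac34\ \text{ and }\ \theta\le h_t(y)\le1-\theta .
\end{equation}

\begin{corollary}\label{cor:main}
Let $d\to\infty$ under Assumption~\ref{ass:smooth}, with $L$ and $\pi$ fixed and $\mu_2$ polynomial in $d$.
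Run \eqref{eq:sampler} with exact scores and
\[
w=d^{1/3},\qquad N=\lceil d^{1/3}\log^2d\rceil,\qquad t_0=N^{-c_0},\qquad\eta=c_1\log N/N,
\]
where $c_1>c_0$ are constants large enough that $\kappa\to0$.
Then $P_N\ge\pi-o(1)$ with probability tending to one.
If there is no plateau, then $P_N\to1$ in probability.
\end{corollary}

This gain does not come from abandoning the data distribution.
By part (c), the KL divergence from the conditional law is $O(d^{1/3})$, which is $O(d^{-2/3})$ per coordinate.
Up to logarithms, this is the order $d/N^2$ that unguided DDPM already incurs on Gaussian data with the same number of steps.

The proof has to avoid a natural but lossy argument.
Along a trajectory, the error $m^c(t)-m^c_k$ from freezing the drift has total energy of order $d/N$.
One could insert it in \eqref{eq:dl} as if it were a score error, and absorb it into the guidance term $w|g|^2$.
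This leaves $d/(wN)$.
Stability forces $w\lesssim N$, so the argument cannot go below $d^{1/2}$ steps.

However, $g(t)$ is a function of the current position.
The classifier therefore sees only the conditional mean
\[
b(t):=\E\big[m^c(t)-m^c_k\,\big|\,x(t)\big],\qquad t_k<t\le t_{k+1}.
\]
Indeed, for any $f\in C^2(\mathbb R)$ with bounded $f'$ and $f''$, \eqref{eq:dl} gives
\begin{equation}\label{eq:ito}
\frac{\mathrm d}{\mathrm dt}\E f(\ell)=\E\Big[f'(\ell)\big(\langle g,u_k-b\rangle+\tfrac12|g|^2\big)+\tfrac12f''(\ell)|g|^2\Big].
\end{equation}
The next lemma shows that $b$ has energy of order $d/N^2$ only, up to terms that the guidance absorbs.
It also controls the effect of freezing the guidance term.
This effect is multiplied by $w$, so it must be bounded to one more order in the step size.

Let $q_t$ be the density of $x(t)$, and let $r_t$ be the density of $\sqrt t\,X_{1-t}$ given $c$. Define
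\begin{gather*}
K(t):=\KL(q_t\,\|\,r_t),\qquad I(t):=\int q_t\,\Big|\nabla\log\frac{q_t}{r_t}\Big|^2,\\
a_k:=\rho\sqrt{d\Lambda_k},\qquad M_k:=\|u_k\|+\|g_k\|+a_k,\qquad\cM^2:=\sum_{k<N}\Delta_kM_k^2 .
\end{gather*}

\begin{lemma}\label{lem:key}
Suppose that Assumption~\ref{ass:smooth} holds, $t_0\le1/2$, and $\rho$ is below a universal constant.
Then for $t_k<t\le t_{k+1}$,
\begin{align}
\|\E_kg(t)-g_k\|&\lesssim\rho M_k,\label{eq:key-mean}\\
\|b(t)\|&\lesssim a_k+\rho M_k+\rho\sqrt{I(t)},\label{eq:key-b}\\
\|g(t)\|&\le(1+C\rho)\|g_{k+1}\|+C\rho M_k.\label{eq:key-g}
\end{align}
Moreover,
\begin{equation}\label{eq:key-I}
K(t_N)+\int_{t_0}^{t_N}I(t)\dd t\lesssim\kappa+\cM^2 .
\end{equation}
\end{lemma}

The lemma is proved in Section~\ref{sec:analysis}.
Conditioning on the current position to gain an order in the step size is an idea of \citet{mou2022}, who applied it to Langevin diffusions.
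Here the conditioning is carried out under a strongly guided law, with dimension dependence $\sqrt d$ and with no assumption on third derivatives.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $c_\star\le1$ small enough for Lemma~\ref{lem:key}, noting that $\rho\le w\rho\le c_\star$.

\emph{Step 1: preliminary bounds.}
Let $y(t):=-\E\ell(t)\ge0$ and $y^*:=\max_{[t_0,t_N]}y<\infty$.
For $t\le1/2$ and any $x$, the KL divergence of $\gamma$ from $\cN(\sqrt t\,x,(1-t)I_d)$ is at most $t(d+|x|^2)$.
By convexity,
\begin{equation}\label{eq:init}
\KL(\gamma\,\|\,p_{t_0})\le\kappa,\qquad K(t_0)=\KL(\gamma\,\|\,p^c_{t_0})\le\kappa .
\end{equation}
Hence $y(t_0)=\log(1/\pi)+\KL(\gamma\|p^c_{t_0})-\KL(\gamma\|p_{t_0})\le\log(1/\pi)+\kappa$.

Since $\Delta_ka_k^2=d\rho^3$ and $w\ge1$,
\begin{equation}\label{eq:M}
\cM^2\lesssim w(wS^2+\cE),\qquad\text{so}\qquad\rho\cM^2\lesssim c_\star(wS^2+\cE).
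\end{equation}
Lemma~\ref{lem:key} and \eqref{eq:gridfacts} give, for $0\le j<N$,
\begin{equation}\label{eq:integrals}
\int_{t_0}^{t_{N-1}}\|g\|^2\dd t\lesssim S^2+\rho^2\cM^2,\qquad
\int_{t_j}^{t_N}\|b\|^2\dd t\lesssim(N-j)d\rho^3+\rho^2(\kappa+\cM^2).
\end{equation}

The first integral omits the last step, because $g_N$ does not appear in $S^2$.
For that step we use a different bound.
The function $x\mapsto\log h_t(x/\sqrt t)$ is nonpositive, and its Hessian has norm at most $2\Lambda(t)$.
Evaluating it at $x(t)+g(t)/(2\Lambda(t))$ gives $0\ge\ell(t)+|g(t)|^2/(4\Lambda(t))$.
Therefore
\begin{equation}\label{eq:self}
\Delta_k\|g(t)\|^2\lesssim\rho\,y^*\qquad\text{for }t_k\le t\le t_{k+1}.
\end{equation}

\emph{Step 2: parts (a) and (c).}
Since $u_k$ is known at time $t_k$, \eqref{eq:key-mean} gives
\[
\E\langle g(t),u_k\rangle\ge\E\langle g_k,u_k\rangle-C\rho M_k^2\ge\tfrac34w\|g_k\|^2-\|e_k\|^2/w-C\rho M_k^2 .
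\]
Set $Q:=\varepsilon^2/w+C\rho\cM^2+\int_{t_0}^{t_N}\|g\|\|b\|\dd t$.
Integrating \eqref{eq:ito} with $f(\ell)=\ell$ yields
\begin{equation}\label{eq:y}
y^*\le y(t_0)+Q,\qquad y(t_N)+\tfrac34wS^2\le y(t_0)+Q .
\end{equation}
To bound $Q$, let $0<\zeta<1$. By \eqref{eq:integrals} and $w\rho\le1$,
\[
\int_{t_0}^{t_{N-1}}\|g\|\|b\|\dd t
\le\int_{t_0}^{t_{N-1}}\Big(\zeta w\|g\|^2+\frac{\|b\|^2}{\zeta w}\Big)\dd t
\lesssim\zeta wS^2+\frac{\cE+\kappa+\rho\cM^2}{\zeta}.
\]
On the last step, \eqref{eq:integrals} and \eqref{eq:self} give
\begin{align*}
\int_{t_{N-1}}^{t_N}\|g\|\|b\|\dd t
&\lesssim\sqrt{\rho y^*}\Big(\sqrt{d\rho^3}+\rho\sqrt{\kappa+\cM^2}\Big)\\
&\lesssim\frac{dN\rho^3}{w}+\frac{w\rho}{N}y^*+\rho^2y^*+\rho(\kappa+\cM^2),
\end{align*}
and $w\rho/N\le1/N\le\eta\le\rho$.
Choose first $\zeta$ and then $c_\star$ to be small universal constants. Then \eqref{eq:M} gives
\[
Q\le\tfrac14wS^2+C(\cE+\kappa+\rho y^*).
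\]
The second inequality in \eqref{eq:y} becomes
\begin{equation}\label{eq:y2}
y(t_N)+\tfrac12wS^2\le\log(1/\pi)+C(\cE+\kappa+\rho y^*).
\end{equation}
As $y(t_N)\ge0$, this shows $wS^2\lesssim R+\rho y^*$.
The first inequality in \eqref{eq:y} then gives $y^*\lesssim R+\rho y^*$.
For small $c_\star$ we conclude that
\begin{equation}\label{eq:R}
y^*\lesssim R,\qquad S^2\lesssim R/w,\qquad\cM^2\lesssim wR .
\end{equation}
Part (a) follows from \eqref{eq:y2} and \eqref{eq:R}.
Part (c) follows from \eqref{eq:R} and \eqref{eq:key-I}.

\emph{Step 3: part (b).}
We first show that the guidance field changes little within a step:
\begin{equation}\label{eq:lag}
\sum_{k<N}\int_{t_k}^{t_{k+1}}\|g(t)-g_k\|^2\dd t\lesssim\rho R .
\end{equation}
The last step contributes $O(\rho R)$ by \eqref{eq:self}.
On any other step, \eqref{eq:key-mean} and \eqref{eq:key-g} give
\begin{align*}
\|g(t)-g_k\|^2&=\|g(t)\|^2-\|g_k\|^2-2\E\langle\E_kg(t)-g_k,g_k\rangle\\
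&\le\|g_{k+1}\|^2-\|g_k\|^2+C\rho\Big(\|g_{k+1}\|^2+M_k\big(\|g_k\|+\|g_{k+1}\|\big)+\rho M_k^2\Big).
\end{align*}
Multiply by $\Delta_k$ and sum over $k\le N-2$.
Summation by parts and \eqref{eq:gridfacts} bound the telescoping terms by $\Delta_{N-2}\|g_{N-1}\|^2+C\eta S^2$.
The other terms sum to $O(\rho(S^2+S\cM+\rho\cM^2))$.
Both are $O(\rho R)$ by \eqref{eq:self} and \eqref{eq:R}, which proves \eqref{eq:lag}.

Next, \eqref{eq:integrals}, \eqref{eq:self} and \eqref{eq:R} imply
\begin{equation}\label{eq:totals}
\int_{t_0}^{t_N}\|g\|^2\dd t\lesssim\frac Rw,\qquad
\varepsilon^2+\int_{t_0}^{t_N}\|b\|^2\dd t\lesssim w(\cE+\rho^2R).
\end{equation}
Choose a smooth nondecreasing $f$ that equals $0$ below $\log a-\theta$ and $1$ above $\log a$, with $f'\lesssim1/\theta$ and $|f''|\lesssim1/\theta^2$.
In \eqref{eq:ito}, use $f'\ge0$ and the pointwise bound $\langle g,g_k\rangle\ge-|g-g_k|^2/4$.
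Apply Cauchy--Schwarz to the term containing $e_k-b$.
By \eqref{eq:lag} and \eqref{eq:totals},
\[
\E f(\log P_i)-\E f(\log P_j)\lesssim\frac{w\rho R+\sqrt{R(\cE+\rho^2R)}}{\theta}+\frac{R}{w\theta^2}\lesssim\delta_\theta .
\]
This proves the first inequality in (b).

For the second, let $A:=\{h_{t_0}<e^{-\theta/2}\pi\}=\{p^c_{t_0}<e^{-\theta/2}p_{t_0}\}$.
By \eqref{eq:init} and Pinsker's inequality, $\gamma$, $p_{t_0}$ and $p^c_{t_0}$ are within $O(\sqrt\kappa)$ of each other in total variation.
Thus
\[
(1-e^{-\theta/2})\,p_{t_0}(A)\le p_{t_0}(A)-p^c_{t_0}(A)\lesssim\sqrt\kappa,
\]
and so $\gamma(A)\lesssim\sqrt\kappa/\theta$.
Now apply the first inequality with $i=0$, $a=e^{-\theta/2}\pi$, and $\theta/2$ in place of $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Both $w\eta$ and $\cE$ are $O(1/\log d)$, and $R=O(1)$.
Hence Theorem~\ref{thm:main} applies for large $d$, and $\delta_\theta\to0$ for every fixed $\theta$.
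This gives the first claim.

Each step multiplies $t/(1-t)$ by at least $1+\eta$, so $c_1>c_0$ implies $t_N\to1$.
For large $d$, the steps starting in $[1/4,3/4]$ thus have total length at least $1/4$.
By part (c), one of them satisfies $\|g_j\|^2\lesssim1/w$.
Fix $\theta<\pi/2$.
Since $|g_j|\ge|\nabla h_{t_j}(Y_j)|$, condition \eqref{eq:plateau} gives
\[
\Prob(\theta\le P_j\le1-\theta)\lesssim1/(wD^2)\to0 .
\]
Also $\Prob(P_j<\theta)\to0$ by part (b).
Hence $\Prob(P_j<1-\theta)\to0$.
Part (b), applied to the indices $j$ and $N$, now gives $\Prob(P_N\le e^{-\theta}(1-\theta))\to0$.
As $\theta$ can be arbitrarily small, $P_N\to1$ in probability.
\end{proof}

\subsection{Matching lower bounds}

Theorem~\ref{thm:main} needs $w$ to be large enough that $\cE$ is small, and small enough that $w\eta\lesssim1$.
Both requirements are necessary, already for Gaussian classes.

\begin{theorem}\label{thm:lower}
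Let $d\to\infty$, and let $N$, $\eta$, $t_0$ and $w\ge0$ depend on $d$, with $t_0\le1/4$, $t_N\ge3/4$ and $\eta\to0$.
Suppose that
\[
\text{(i)}\quad(1+w)N^2=o(d)\qquad\text{or}\qquad\text{(ii)}\quad w\ge120/\eta .
\]
Then there are two equally likely Gaussian classes, satisfying Assumption~\ref{ass:smooth} with $L=1$ and $\mu_2=2d$, on which the sampler \eqref{eq:sampler} with exact scores has $P_N\to0$ in probability.
In particular:
\begin{enumerate}
\item[(a)] If $N=o(d^{1/3})$, such classes exist for every choice of $w$.
\item[(b)] If $w=0$ and $N=o(d^{1/2})$, one can take the target class $\cN(0,2I_d)$ and the other class $\cN(0,(2-d^{-1/2})I_d)$. This problem has no plateau.
\end{enumerate}
\end{theorem}

On the problem in (b), take the same $N=\widetilde O(d^{1/3})$ steps with and without guidance.
The guided sample has $P_N\to1$, and the unguided sample has $P_N\to0$.
Repeating the unguided sampler does not help: by \eqref{eq:chi} below, each run is classified correctly with probability $\exp(-\Omega(d/N^2))$.
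The bias exploited in case (i) is the Gaussian variance error behind the KL lower bound of \citet{jiao2025optimal}.

\section{Analysis}
\label{sec:analysis}

This section proves Lemma~\ref{lem:key}.

\subsection{Preliminary analysis of the third derivatives}

A bound on the Hessian at slightly later times gives a dimension-free bound on the third derivative.
The argument combines two familiar devices: a Poincar\'e inequality for Lipschitz images of Brownian motion, as in \citet{mikulincer2024}, and its application to quadratic forms, as in stochastic localization \citep{eldan2013}.

\begin{lemma}\label{lem:third}
For all $t$, $x$ and unit vectors $\nu$, we have $|\partial_\nu\Sigma_t(x)|_\F\lesssim\Lambda(t)^{3/2}$.
The same holds for $\Sigma^c_t$.
\end{lemma}

\begin{proof}
Let $s:=1/(2\Lambda(t))\le t(1-t)/2$, so that $\Lambda\le2\Lambda(t)$ on $[t,t+s]$.
Let $U$ be the value at time $t+s$ of the diffusion $\mathrm dU_\tau=m_\tau(U_\tau)\dd\tau+\mathrm dB_\tau$ started from $U_t=x$.
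By Gr\"onwall's inequality, adding a path $\chi$ with $\chi(t)=0$ to $B$ moves $U$ by at most
$e^{2\Lambda(t)s}\sqrt s\,(\int|\chi'|^2)^{1/2}$.
The Poincar\'e inequality on Wiener space then shows that the law of $U$ has Poincar\'e constant at most $e^2s$.

By \eqref{eq:heat}, this diffusion is a Doob transform of Brownian motion.
The density of $U$ at $u$ is proportional to $\exp(\langle x,u\rangle/s+\varphi_{t+s}(u)-|u|^2/(2s))$.
The logarithm of its normalizer equals $\varphi_t(x)$ plus a quadratic function of $x$.
Hence $\nabla^3\varphi_t(x)=s^{-3}\E\,\xi^{\otimes3}$, where $\xi:=U-\E U$.
For a symmetric matrix $A$, the Poincar\'e inequality gives
\[
\mathrm{Var}\langle\nu,\xi\rangle\lesssim s,\qquad
\mathrm{Var}(\xi^\top A\xi)\lesssim s\,\E|A\xi|^2\lesssim s^2|A|_\F^2 .
\]
Therefore $\langle\partial_\nu\Sigma_t(x),A\rangle=s^{-3}\mathrm{Cov}(\langle\nu,\xi\rangle,\xi^\top A\xi)\lesssim s^{-3/2}|A|_\F$.
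\end{proof}

The tensor $\nabla^3\varphi_t$ is symmetric, so $\nabla(\Sigma_t\nu)=\partial_\nu\Sigma_t$ and $\langle\mathrm{div}\,\Sigma_t,\nu\rangle=\Tr\,\partial_\nu\Sigma_t$.
On the $k$-th step, for both $\Sigma$ and $\Sigma^c$, we obtain
\begin{equation}\label{eq:third}
|\nabla(\Sigma_t\nu)|_\F\lesssim\Lambda_k^{3/2},\qquad
\Delta_k\big(|\nabla\Sigma_t|_\F+|\mathrm{div}\,\Sigma_t|\big)\lesssim\Delta_k\sqrt d\,\Lambda_k^{3/2}=a_k .
\end{equation}

We also use three facts about $W\sim\cN(0,sI_d)$.
Let $F$ and $G$ be smooth vector fields for which the derivatives appearing below are square integrable. Then
\begin{gather}
\E|F-\E F|^2\le s\,\E|\nabla F|_\F^2,\label{eq:G1}\\
\E\Big|F-\E F-\Big(\partial_WF-s\sum_i\partial_i^2F\Big)\Big|^2\le s^2\,\E|\nabla^2F|_\F^2,\label{eq:G2}\\
\E\langle G,F-\E F\rangle=s\int_0^1\E\big\langle\nabla G(W),\nabla F(\tau W+\sqrt{1-\tau^2}\,W')\big\rangle\dd\tau,\label{eq:G3}
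\end{gather}
where $W'$ is an independent copy of $W$.
The first and the third are the Gaussian Poincar\'e inequality and the Gaussian covariance identity.
For the second, expand $F=\sum_nF_n$ by Hermite degree.
The operator in parentheses multiplies $F_n$ by $n$.
The two sides are therefore $\sum_{n\ge2}(n-1)^2\E|F_n|^2$ and $\sum_{n\ge2}n(n-1)\E|F_n|^2$.

In what follows, $t_k<t\le t_{k+1}$, $s:=t-t_k$ and $W:=B_t-B_{t_k}$.
Given the past up to $t_k$, the point $x(t)$ is a translate of $W$.
Hence \eqref{eq:G1}--\eqref{eq:G3} apply under $\E_k$ to functions of $x(t)$.

\subsection{Proof of Claim~\eqref{eq:key-mean}}

Let $z(t):=v_k-m^c(t)$, $\bar z:=\E_kz$ and $\bar\Sigma:=\E_k\Sigma^c$. By \eqref{eq:dm},
\[
\frac{\mathrm d\bar z}{\mathrm dt}=-\bar\Sigma\bar z-\E_k\big[(\Sigma^c-\bar\Sigma)(z-\bar z)\big].
\]
For any unit vector $\nu$, \eqref{eq:G1}, \eqref{eq:hess} and \eqref{eq:third} give
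\[
\E_k|(\Sigma^c-\bar\Sigma)\nu|^2\lesssim\Delta_k\Lambda_k^3,\qquad\E_k|z-\bar z|^2\lesssim\Delta_kd\Lambda_k^2 .
\]
By Cauchy--Schwarz, the last term of the differential equation has norm $O(\Delta_k\sqrt d\,\Lambda_k^{5/2})=O(\Lambda_ka_k)$.
Since $z(t_k)=u_k$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:meanc}
|\E_km^c(t)-m^c_k|=|\bar z(t)-u_k|\lesssim\rho(|u_k|+a_k).
\end{equation}
The same argument applies to $v_k-m(t)$, which starts from $u_k+g_k$.
It gives $|\E_km(t)-m_k|\lesssim\rho(|u_k+g_k|+a_k)$.
Together these two bounds prove \eqref{eq:key-mean}.

\subsection{Proof of Claim~\eqref{eq:key-b}}

Apply \eqref{eq:G2} to $m^c(t)$ as a function of $W$. By \eqref{eq:third},
\[
m^c(t)-\E_km^c(t)=\Sigma^c(t)W+V,\qquad\|V\|\lesssim a_k,
\]
where $V$ consists of $-s\,\mathrm{div}\,\Sigma^c$ and the remainder in \eqref{eq:G2}.
The matrix $\Sigma^c(t)$ is a function of $x(t)$.
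Also, $x(t)$ is the sum of $W$ and an independent vector, so Tweedie's formula gives $\E[W\,|\,x(t)]=-s\nabla\log q_t(x(t))$.
Combining this with \eqref{eq:meanc}, we get
\[
\|b(t)\|\lesssim\rho\sqrt{J(t)}+a_k+\rho M_k,\qquad J(t):=\int q_t|\nabla\log q_t|^2\le\frac ds .
\]
Since $\nabla^2\log r_t\succeq-I_d/(t(1-t))$, integration by parts shows that
\[
I(t)=J(t)+\int q_t\big(2\Tr\,\nabla^2\log r_t+|\nabla\log r_t|^2\big)\ge J(t)-4d\Lambda_k .
\]
Thus $\rho\sqrt{J(t)}\le\rho\sqrt{I(t)}+2a_k$, which proves \eqref{eq:key-b}.

\subsection{Proof of Claim~\eqref{eq:key-g}}

Let $H:=\Sigma^c-\Sigma=\nabla g$, and keep the notation $z=v_k-m^c$.
By \eqref{eq:dm}, we have $\mathrm dg=(Hz-\Sigma g)\dd t+H\dd B$. Hence
\begin{equation}\label{eq:dg}
\frac{\mathrm d}{\mathrm dt}\|g\|^2=\E|H|_\F^2+2\E\langle Hg,z-\bar z\rangle+2\E\langle g,H\bar z-\Sigma g\rangle .
\end{equation}
By \eqref{eq:hess} and \eqref{eq:meanc}, the last term is $O(\Lambda_k\|g\|(M_k+\|g\|))$.

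The fluctuation $z-\bar z$ is too large for a direct use of Cauchy--Schwarz in the middle term.
We apply \eqref{eq:G3} with $G=Hg$ and $F=z$ instead.
Here $\nabla G=H^2+\partial_gH$ and $\nabla F=-\Sigma^c$.
For every matrix $A$ with $|A|_{\mathsf{op}}\le2\Lambda_k$, Lemma~\ref{lem:third} gives
\[
|\langle H^2+\partial_gH,A\rangle|\le2\Lambda_k|H|_\F^2+C\sqrt d\,\Lambda_k^{5/2}|g| .
\]
Consequently
\[
2\,|\E\langle Hg,z-\bar z\rangle|\le4\rho\,\E|H|_\F^2+C\Lambda_ka_k\|g\| .
\]
For $\rho\le1/4$, the first term on the right is absorbed by the first term in \eqref{eq:dg}. We are left with
\[
\frac{\mathrm d}{\mathrm dt}\|g\|^2\ge-C\Lambda_k\|g\|\big(\|g\|+M_k\big).
\]
Gr\"onwall's inequality on $[t,t_{k+1}]$ gives $\|g(t)\|+M_k\le e^{C\rho}(\|g_{k+1}\|+M_k)$.
This is \eqref{eq:key-g}.

\subsection{Proof of Claim~\eqref{eq:key-I}}

We differentiate the KL divergence along the interpolation, as in \citet{vempala2019}.
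The densities $r_t$ and $q_t$ solve Fokker--Planck equations with unit noise.
Their drifts are $m^c_t$ and $\bar v_t(x):=\E[v_k\,|\,x(t)=x]$, respectively.
Hence, inside each step,
\begin{equation}\label{eq:dK}
K'(t)=-\frac12I(t)+\int q_t\Big\langle\bar v_t-m^c_t,\nabla\log\frac{q_t}{r_t}\Big\rangle
\le-\frac14I(t)+\big(\|u_k\|+\|b(t)\|\big)^2 .
\end{equation}

To justify the identity, work on a compact subinterval of $(t_k,t_{k+1}]$.
There $J$ is bounded, and $q_t$ solves a continuity equation with the square-integrable velocity $\bar v_t-\frac12\nabla\log q_t$.
The entropy of such a curve is absolutely continuous, with derivative $\int\langle\bar v_t-\frac12\nabla\log q_t,\nabla q_t\rangle$ \citep[Chapter~10]{ambrosio2008}.
It\^o's formula handles the remaining term $\E\log r_t(x(t))$.
At the left endpoint, Girsanov's theorem and data processing give $K(t)\le K(t_k)+\frac12\int_{t_k}^t\|z(\tau)\|^2\dd\tau$.
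So $K$ has no upward jump at $t_k$.

We may therefore integrate \eqref{eq:dK} over $[t_0,t_N]$.
Since $\|b\|$ is bounded and $K\ge0$, this first shows that $\int I<\infty$.
Using \eqref{eq:init} and \eqref{eq:key-b}, we then obtain
\[
K(t_N)+\frac14\int_{t_0}^{t_N}I\dd t\le\kappa+C\cM^2+C\rho^2\int_{t_0}^{t_N}I\dd t .
\]
For small $\rho$, the last term can be absorbed on the left.
This proves \eqref{eq:key-I} and completes the proof of Lemma~\ref{lem:key}.

\section{Discussion}
\label{sec:discussion}

Guidance is useful even with perfect scores.
For smooth data, it reduces the worst-case number of DDPM steps needed to avoid confidently misclassified samples from $\widetilde\Theta(d^{1/2})$ to $\widetilde\Theta(d^{1/3})$.
The admissible guidance scales depend on the step budget.
The scale must exceed about $d/N^2$ to offset the discretization bias, and it must stay below about $N$ for stability.
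These two limits meet at $N\approx d^{1/3}$.

The results have several limitations.
Assumption~\ref{ass:smooth} is uniform in space, and $L$ is large for widely separated mixtures.
It would be valuable to replace it by a high-probability condition like that of \citet{jiao2025optimal}.
Without the no-plateau condition, our guarantee is relative to the class prior, and we do not claim that guidance always raises the Inception Score above that of the data.
Finally, the $d^{1/3}$ lower bound concerns a constant scale on the grid \eqref{eq:grid}.
Whether time-varying scales or higher-order samplers lead to a smaller exponent remains open.

\appendix

\section{Calculations for Gaussian classes: proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{Smoothness of a scale mixture.}
Let $p$ be the equal mixture of $\cN(0,\sigma^2I_n)$ and $\cN(0,r\sigma^2I_n)$, where $r\ge1$.
The log-odds in favor of the wider component satisfy
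\begin{equation}\label{eq:psi}
\psi(y)=\frac{(r-1)|y|^2}{2r\sigma^2}-\frac n2\log r,\qquad
|\nabla\psi|^2=\frac{r-1}{r\sigma^2}\,(2\psi+n\log r).
\end{equation}
If $h$ is the posterior probability of either component, then
\[
\nabla^2\log p\preceq-\frac{I_n}{r\sigma^2}+h(1-h)\nabla\psi\nabla\psi^\top,\qquad h(1-h)\le\min\{1/4,e^{-|\psi|}\}.
\]
Hence $p$ is log-concave whenever
\begin{equation}\label{eq:lc}
(r-1)\Big(\frac2e+\frac n4\log r\Big)\le1 .
\end{equation}

\paragraph{A comparison principle.}
In both examples, the relevant coordinates evolve as $x_{k+1}=\lambda_kx_k+\sqrt{\Delta_k}Z_k$, with a scalar $\lambda_k$ depending on $x_k$.
The law of $|u+\sqrt{\Delta_k}Z_k|$ is stochastically increasing in $|u|$.
By induction, replacing each $|\lambda_k|$ by a deterministic upper bound makes $|x_N|$ stochastically larger.
Replacing it by a deterministic lower bound makes $|x_N|$ stochastically smaller.

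\paragraph{Case (i): guidance is too weak.}
Let the target class be $\cN(0,2I_d)$ and the other class $\cN(0,(2-\delta)I_d)$, where
\[
\delta:=\min\Big\{\frac1{\sqrt d},\ \frac{1}{64(1+w)N}\Big\}.
\]
At time $t$, the two variances are $1+t$ and $1+t-\delta t$.
Their ratio satisfies $r-1=\delta t/(1+t-\delta t)\le\delta$.
Condition \eqref{eq:lc} holds because $2/e+1/4<1$, so we may take $L=1$.
The multiplier is
\[
\lambda_k=\frac{1+t_{k+1}}{1+t_k}+\frac{w\Delta_k\,\delta\,(1-P_k)}{(1+t_k)(1+t_k-\delta t_k)},
\qquad\text{so}\qquad
0\le\lambda_k\le e^{w\delta\Delta_k}\,\frac{1+t_{k+1}}{1+t_k}.
\]
By comparison, $|x_N|^2$ is stochastically at most $V\chi^2_d$, where
\[
V:=e^{2w\delta}(1+t_N)^2\Big[\frac{t_0}{(1+t_0)^2}+\sum_{k<N}\frac{\Delta_k}{(1+t_{k+1})^2}\Big].
\]
We have
\[
\frac{\Delta_k}{(1+t_{k+1})^2}\le\frac{t_{k+1}}{1+t_{k+1}}-\frac{t_k}{1+t_k}-\frac{\Delta_k^2}{8},
\qquad
\sum_{k<N}\Delta_k^2\ge\frac{(t_N-t_0)^2}{N}\ge\frac1{4N}.
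\]
The bracket is therefore at most $\frac{t_N}{1+t_N}(1-\frac1{16N})$.
Since $2w\delta\le1/(32N)$, it follows that $V\le t_N(1+t_N)(1-\frac1{64N})$.

Now use \eqref{eq:psi} at time $t_N$, together with $\log r\ge(r-1)(1-\frac1{128N})$.
The log-odds $\psi(Y_N)$ of the target class are stochastically at most
\begin{equation}\label{eq:chi}
\frac{r-1}{2}\Big(|\chi^2_d-d|-\frac{d}{128N}\Big).
\end{equation}
Here $r-1\ge\delta/3$.
Under (i), we have $d/N\gg\sqrt d$ and $\delta d/N\to\infty$.
Hence \eqref{eq:chi} tends to $-\infty$ in probability, and $P_N\to0$.
This argument holds for an arbitrary time grid.

\paragraph{Case (ii): guidance is too strong.}
Let $v:=1-t_N\le1/4$.
Let the first coordinate be $\cN(0,v)$ in the target class and $\cN(0,2v)$ in the other class.
The remaining coordinates are standard Gaussian and independent of the first coordinate and of the label, so we ignore them.
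At every time the variance ratio satisfies $r\le2$.
Thus \eqref{eq:lc} holds with $n=1$, and we may take $L=1$.
Also $\psi\ge-\frac12\log2$, so $1-P_k\ge2/5$.
The multiplier is
\[
\lambda_k=1-\frac{\Delta_k(1-v)}{1-t_k+vt_k}-w\Delta_k(1-P_k)\,\omega(t_k),
\qquad
\omega(t):=\frac{v}{(1-t+vt)(1-t+2vt)}.
\]
Let $j:=\lfloor1/(2\eta)\rfloor$.
Since $1/2\le t_N-t_0\le N\eta/4$, we have $N\eta\ge2$, and so $j\le N$.
Each step multiplies $1-t$ by at least $1-\eta$.
The last $j$ steps therefore have $v\le1-t_k\le2v$ and $t_k\ge1/2$.
On these steps $\Delta_k\ge\eta v/2$ and $\Delta_k\omega(t_k)\ge\eta/12$, which gives
\[
\lambda_k\le1-w\eta/30\le-3 .
\]
By comparison, $x_N^2$ is stochastically at least $9^{j-1}(\eta v/2)\chi^2_1$.
The log-odds of the wrong class are
\[
\psi(Y_N)=\tfrac12\omega(t_N)x_N^2-\tfrac12\log r\ge\frac{x_N^2}{12v}-1 .
\]
Since $9^j\eta\to\infty$ as $\eta\to0$, they tend to $+\infty$ in probability, and $P_N\to0$.

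\paragraph{Statements (a) and (b).}
Let $N=o(d^{1/3})$.
For those $d$ with $w\ge120/\eta$, use case (ii).
For the others, $w\le60N$, so $(1+w)N^2=o(d)$ and case (i) applies.
This proves (a).

If $w=0$ and $N=o(d^{1/2})$, case (i) applies with $\delta=d^{-1/2}$ for large $d$.
For $1/4\le t\le3/4$, we then have $r-1\asymp d^{-1/2}$ and $d\log r\asymp d^{1/2}$.
If $\theta\le h_t\le1-\theta$, then $|\psi|\le\log(1/\theta)$, so \eqref{eq:psi} gives $|\nabla\psi|\gtrsim1$ for large $d$.
Hence $|\nabla h_t|=h_t(1-h_t)|\nabla\psi|\gtrsim\theta$.
This is \eqref{eq:plateau}, and (b) follows. \qed

\end{document}
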